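\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}{\operatorname{br}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Structural Learning in Polynomial Time:\\
An Output-Dimension Law for the Number of Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many Lipschitz experts does a data set need, and can they be found efficiently? We study both questions for inputs in an arbitrary metric space and outputs in $\R^p$. Two observations \emph{conflict} if no $\gamma$-Lipschitz expert fits both. Suppose that no $k+1$ observations conflict pairwise. We prove that the data can be fitted by $2k-1$ experts when $p=2$, and by $(p+1)(k-1)$ experts when $p\ge3$. The experts are $C\gamma$-Lipschitz, where $C$ depends only on $p$ and $k$. The classical coordinatewise bound is $k^p$. For prime $k$, a topological obstruction forces $p(k-1)+1$ experts however large $C$ is. The proof is an auction in which observations bid for contexts. It gives a polynomial-time algorithm that competes, up to a constant factor in risk, with the best $K$ experts on arbitrary noisy data. For scalar outputs we reach the optimal risk, to any additive accuracy, with no increase in $K$ or $\gamma$. Under the Unique Games Conjecture, the factor by which an efficient learner must increase the number of experts is asymptotically exactly $2$ for planar outputs, and lies between $p$ and $p+1$ in general.
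\end{abstract}

\section{Introduction}

\subsection{Motivation: the Price of Consistent Contexts}

A robot pushes boxes across a floor. For each push it logs the state $x$ and the resulting planar displacement $y$. A box may slide, pivot or stick. Within each regime $y$ is a Lipschitz function of $x$, but the log does not say which regime was active. To build a model, the robot must split the log into contexts, each of which one Lipschitz expert can fit. \citet{li2026} calls the least number of contexts the \emph{width}. He calls the search for the contexts the \emph{trap}, and the fitting of one context the \emph{funnel}. His central questions are how large the width is and how the contexts can be found from data.

There is a simple metric lower bound. Observations with close inputs and distant outputs cannot share an expert, so $k$ observations that conflict pairwise force $k$ contexts. Topology can force more. Let $x$ range over the complex unit circle, and let $y$ be either square root of $x$. Each input has two outputs, but following one of them around the circle leads to the other. Two continuous experts cannot cover these data, and a third is needed.

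How much can topology add to the metric bound? One might expect the answer to grow with the dimension or the Betti numbers of the input space. One might also expect context discovery to be intractable, since it is a graph coloring problem. We show that, once the Lipschitz constant may be relaxed by a constant factor, both questions are governed by the dimension of the \emph{output}. The input space does not enter the bounds.

\subsection{Relationship to existing theory}

\citet{li2026} relates width to the first Betti number of the input space, under assumptions on the predictor class. He also studies a spectral estimator and a split--merge procedure. Their guarantees assume a spectral gap, a predictor close to the truth, or splits that reduce impurity. We take the predictor class to be all Lipschitz maps and make none of these assumptions. We do not use the theorems of that paper.

Our objective charges each observation the loss of its best expert, as in multiple choice learning \citep{guzman2012} and agnostic mixed regression \citep{pal2022}. For linear experts it is NP-hard, both for two experts \citep{yi2014} and for one-dimensional inputs \citep{megiddo1982}. Algorithms with global guarantees for linear mixtures typically rest on distributional assumptions \citep{dk2020,candocia2026}. Nonparametric mixtures of regressions are usually fitted by variants of EM \citep{huang2013}. A single Lipschitz expert on a metric space can be fitted efficiently \citep{gkk2017}, and \citet{gkk2014} use a conflict graph to remove outliers for a single classifier. For scalar outputs, minimum cuts have been used to fit several ordered surfaces in images \citep{liwu2006}, and submodularity to solve nonconvex isotonic regression \citep{bach2018}. We know of no earlier polynomial-time guarantee with $O(pK)$ experts for vector outputs.

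The combinatorial starting point is the theorem of \citet{mirsky1971}. For scalar outputs, conflict is comparability in a partial order, so the metric bound $k$ is exact. Our scalar algorithm reduces risk minimization to the related theory of \citet{greene1976} and \citet{frank1980}. Applying Mirsky's theorem to each coordinate gives $k^p$ contexts, the standard bound for a union of $p$ comparability graphs \citep{dumitrescu2002}. Our main contribution is to replace $k^p$ by a nearly sharp linear bound.

The topological obstruction is the one that makes root finding discontinuous \citep{smale1987,vassiliev1988}. It also limits continuous canonicalization of point clouds \citep{dym2024}. Our lower bounds rest on the known genus bound for configuration spaces \citep{cohen1976,karasev2009}, whose short proof we include. Multiple-valued Lipschitz maps split into Lipschitz branches over an interval \citep{dgt2004}, but not in general \citep{ds2011}. Corollary~\ref{cor:multi} says how many single-valued maps are needed to cover them.

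Several of our tools are borrowed. The auction resembles that of \citet{bertsekas1988}, and is a form of value iteration for mean-payoff games \citep{brim2011}. The underlying alternative, that either some bids let everyone win or some bids tie every contest, comes from tropical rank theory \citep{akian2012}. To control it across different inputs and scales, we adapt the doubling of variables used for viscosity solutions \citep{crandall1992}. The hardness proof follows the long-code method of \citet{kkmo2007} and \citet{dmr2009}, with degree reduction by sampling as in \citet{trevisan2001}.

\subsection{Contributions and Paper Structure}

The results come in three layers, summarized in Table~\ref{tab:main}. Layer~0 (Section~\ref{sec:found}) bounds width by the metric lower bound times a factor that depends only on $p$, and gives matching or nearly matching examples. Layer~1 (Section~\ref{sec:auction}) introduces the auction behind this bound. It then derives polynomial-time structural risk minimization and guarantees for random samples. Layer~2 (Section~\ref{sec:hard}) shows that, under the Unique Games Conjecture, an efficient learner must pay the topological factor even on data that do not need it. All proofs are in the appendices.

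\begin{table}[h]
\centering\small
\caption{Number of experts, allowing a constant-factor relaxation of the Lipschitz constant. On the left, at most $k$ observations conflict pairwise. On the right, an algorithm competes with the best $K$ experts. The lower bounds take $k$ and $K-1$ prime, and the last column assumes the Unique Games Conjecture.}
\label{tab:main}
\medskip
\begin{tabular}{lccccc}
\toprule
& \multicolumn{3}{c}{Existence} & \multicolumn{2}{c}{Computation}\\
\cmidrule(lr){2-4}\cmidrule(lr){5-6}
Outputs & Classical & Sufficient & Necessary & Polynomial time & Hard\\
\midrule
$\R$ & $k$ & $k$ & $k$ & $K$ & \\
$\R^2$ & $k^2$ & $2k-1$ & $2k-1$ & $2K-1$ & $2K-4$\\
$\R^p$, $p\ge3$ & $k^p$ & $(p+1)(k-1)$ & $p(k-1)+1$ & $(p+1)(K-1)$ & $p(K-2)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Foundational Layer: Branching and Width}
\label{sec:found}

\paragraph{Notation}
Throughout, $(X,d)$ is a metric space, $\gamma>0$, and $\|\cdot\|$ is the maximum norm. A \emph{data set} is a set $S\subseteq X\times\R^p$ of observations $u=(x_u,y_u)$. We write $d(u,v)=d(x_u,x_v)$. An \emph{expert} is a map $g:X\to\R^p$. Passing to another norm changes only the constants in the results that relax $\gamma$.

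\begin{definition}[Conflict, branching and width]
Observations $u,v$ \emph{conflict at level $\gamma$} if $\|y_u-y_v\|>\gamma\,d(u,v)$. A \emph{clique} is a set of pairwise conflicting observations. The \emph{branching number} $\br(S;\gamma)$ is the largest size of a clique. The \emph{width} $w(S;\gamma)$ is the least number of $\gamma$-Lipschitz experts whose graphs cover $S$.
\end{definition}

Consider a finite input space with deterministic outputs and full support. With unrestricted predictors and a small enough risk threshold, the width of \citet{li2026} is then $w(S;\gamma)$. Positive risk is treated in Section~\ref{sec:erm}. The following form of the extension theorem of \citet{mcshane1934} links experts to conflicts.

\begin{lemma}[Extension]
\label{lem:ext}
Let $\rho_u\ge0$ satisfy $\|y_u-y_v\|\le\gamma\,d(u,v)+\rho_u+\rho_v$ for all $u,v\in S$. Then some $\gamma$-Lipschitz expert $g$ has $\|g(x_u)-y_u\|\le\rho_u$ for all $u\in S$. If all outputs lie in $[0,1]^p$, then $g$ can be chosen with values in $[0,1]^p$.
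\end{lemma}

Taking $\rho=0$ shows that width is the chromatic number of the conflict graph. In particular, $\br(S;\gamma)\le w(S;\gamma)$.

\subsection{The Factorization Theorem}

For $k\ge2$, put
\[
N_1(k)=k,\qquad N_2(k)=2k-1,\qquad N_p(k)=(p+1)(k-1)\quad(p\ge3).
\]

\begin{theorem}[Factorization of width]
\label{thm:factor}
For all $p\ge1$ and $k\ge2$ there is a constant $C=C(p,k)$ such that, for every metric space $X$ and every $S\subseteq X\times\R^p$,
\[
\br(S;\gamma)\le k\quad\Longrightarrow\quad w(S;C\gamma)\le N_p(k).
\]
One may take $C=1$ for $p=1$ and $C=O(k^5)$ for $p=2$. For every $p$, the same hypothesis also gives $w(S;C'\gamma)\le2(p+1)k$ with $C'=O(p^3k^5)$.
\end{theorem}

\begin{theorem}[Topological lower bound]
\label{thm:sharp}
Let $p\ge2$, let $k$ be prime, and let $C\ge1$. There is a finite data set $S$ with distinct inputs such that $\br(S;\gamma)\le k$ and $w(S;C\gamma)\ge p(k-1)+1$.
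\end{theorem}

Thus $N_2(k)$ is optimal for every prime $k$, and $N_p(2)=p+1$ is optimal for every $p$. For all other $p\ge3$ and prime $k$, the two bounds are within a factor $1+1/p$.

\begin{remark}[Why the Lipschitz constant is relaxed]
For the Euclidean norm on $\R^2$, no bound holds with $C=1$. Given a graph, choose points $y_i$ with no three collinear. Set $d(i,j)=\|y_i-y_j\|_2-\xi$ on edges and $d(i,j)=\|y_i-y_j\|_2$ on non-edges. For small $\xi>0$ this is a metric, and its conflict graph at level $1$ is the given graph. Unrelaxed width is therefore unbounded at branching number two. It is also NP-hard to approximate within $n^{1-\eps}$ \citep{zuckerman2007}.
\end{remark}

\subsection{Multiple-Valued Maps}

A \emph{$k$-valued map} $F$ assigns to each $x\in X$ a multiset of $k$ points of $\R^p$. It is $1$-Lipschitz if the points of $F(x)$ and $F(x')$ can always be matched at distance at most $d(x,x')$.

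\begin{corollary}[Listing an unordered set continuously]
\label{cor:multi}
Let $F$ be a $1$-Lipschitz $k$-valued map on any metric space, with $k\ge2$. There are $N=N_p(k)$ experts, each $3k^2C(p,k)$-Lipschitz, such that every point of $F(x)$ is among $g_1(x),\dots,g_N(x)$ for every $x$. If $p\ge2$ and $k$ is prime, then for some $F$ this fails for every family of $p(k-1)$ continuous experts.
\end{corollary}

For example, there are $2k-1$ continuous functions of the coefficients of a monic complex polynomial of degree $k$ whose values always include all its roots. For prime $k$, no shorter list does so. The same count applies to the output slots of a continuous model that must list an unordered set of $k$ points in the plane.

\section{Layer 1: Context Discovery via an Auction}
\label{sec:auction}

We attach a fixed vector $z_c\in\Z^p$ to each context $c$. Each observation $u$ holds a bid $b_u$, and its score for context $c$ is
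\[
s_c(u)=\ip{z_c}{y_u}+b_u .
\]
Bids are raised until every observation wins some context by a clear margin against its neighbors. We first choose the vectors and analyze the auction, and then add noise.

\subsection{Palettes and the Auction}

\begin{definition}[Palette]
\label{def:palette}
Vectors $z_1,\dots,z_N\in\Z^p$ form a \emph{$k$-palette} if the following holds. For all distinct $y_1,\dots,y_a\in\R^p$ with $1\le a\le k$, and all $b_1,\dots,b_a\in\R$, there are $c$ and $i$ such that
\begin{equation}
\label{eq:palette}
\ip{z_c}{y_i}+b_i\ \ge\ \ip{z_c}{y_j}+b_j+2\|y_i-y_j\|\qquad\text{for all }j.
\end{equation}
The \emph{size} of the palette is $N$ and its \emph{height} is $B=\max_c\|z_c\|_1$.
\end{definition}

\begin{lemma}[Small palettes]
\label{lem:palette}
Let $p,k\ge2$.
\begin{enumerate}
\item For $p=2$ there is an explicit $k$-palette of size $2k-1$ and height $O(k^4)$.
\item There is a $k$-palette of size $(p+1)(k-1)$.
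\item With probability at least $1/2$, a list of $2(p+1)k$ independent uniform points of $\{1,\dots,10^4pk^4\}^p$ is a $k$-palette.
\end{enumerate}
\end{lemma}

Fix a $k$-palette, and set
\[
\lambda=B+2,\qquad L=2N\lambda,\qquad C=L+1 .
\]
An \emph{integral instance of magnitude $M$} is a set of $n$ observations with outputs in $\{0,\dots,M\}^p$ and pairwise distances in $\{1,\dots,M\}$. In such an instance, conflicts are taken at level $1$. We say that $u$ \emph{wins $c$ at rate $r$} if
\begin{equation}
\label{eq:win}
s_c(u)\ \ge\ s_c(v)+\|y_u-y_v\|-r\,d(u,v)\qquad\text{for all observations }v.
\end{equation}
If $u$ and $v$ both win $c$ at rate $r$, adding their inequalities gives $\|y_u-y_v\|\le r\,d(u,v)$. So the winners of a context can share an expert.

\paragraph{The auction}
Start with all bids equal to zero, and repeat the following steps.
\begin{enumerate}
\item If every observation wins some context at rate $C$, assign each observation to a context that it wins, and stop.
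\item Otherwise, raise by one the bid of every observation that wins no context at rate $C$.
\item If all bids are now positive, return a clique of size $k+1$ using Lemma~\ref{lem:winner}, and stop.
\end{enumerate}

The next lemma is the main step of the paper. A palette supplies a winner among $k$ outputs at a single input. The lemma extends this to any number of observations at any inputs.

\begin{lemma}[Winner or clique]
\label{lem:winner}
Consider an integral instance with integer bids. If no observation wins any context at rate $L$, then there is a clique of size $k+1$. It can be found in time polynomial in $n,p,N,B,M$ and the largest absolute bid.
\end{lemma}

\begin{theorem}[Correctness of the auction]
\label{thm:auction}
On an integral instance, the auction stops in time polynomial in $n,p,N,B,M$. It returns either a clique of size $k+1$, or a partition into at most $N$ classes with no conflict at level $C$ inside a class.
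\end{theorem}

\subsection{Structural Empirical Risk Minimization}
\label{sec:erm}

From now on, outputs and experts take values in $[0,1]^p$, and the loss is $\|\hat y-y\|^q$ for a fixed integer $q\ge1$. For a distribution $P$, define
\[
R(g_1,\dots,g_N)=\E_P\min_c\|g_c(x)-y\|^q,
\qquad
R_K(\gamma)=\inf R(g_1,\dots,g_K),
\]
where the infimum is over $\gamma$-Lipschitz experts. We write $\widehat R$ and $\widehat R_K$ for the same quantities on a sample of size $n$. An algorithm receives the outputs, the distance matrix and $\gamma$ as rational numbers. Running times are also polynomial in their bit length.

If $y$ is a function of $x$, then so is the best expert's index. In that case $R_K$ is the optimal risk over all measurable partitions of $X$ into $K$ cells, which is the objective of structural risk minimization in \citet{li2026}. If $y$ is noisy, $R_K$ is the usual best-expert risk of mixed regression. In either case, a cover by $K$ cells that are $(\gamma,\delta)$-contractive in Li's sense gives $R_K(\gamma)\le K\delta$. If the cells are disjoint, it gives $R_K(\gamma)\le\delta$.

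\begin{theorem}[Scalar outputs]
\label{thm:scalar}
Let $p=1$. In time polynomial in $n,K,1/\eps$, one can find $K$ experts that are $\gamma$-Lipschitz and have empirical risk at most $\widehat R_K(\gamma)+\eps$. Moreover, $K\mapsto\widehat R_K(\gamma)$ is convex.
\end{theorem}

By convexity, once an extra context brings no gain, no larger number of contexts does.

\begin{theorem}[Vector outputs]
\label{thm:vector}
Let a $K$-palette of size $N$ and height $B$ be given. Put $C=2N(B+2)+1$ and $A=(K+1)(2C)^q$. In time polynomial in $n,p,K,N,B,1/\eps$, one can find $N$ experts that are $C\gamma$-Lipschitz and have empirical risk at most
\[
A\,\widehat R_K(\gamma)+\eps .
\]
In particular, for $K\ge2$ one can take:
\begin{enumerate}
\item $N=2K-1$ for $p=2$, in polynomial time and with $C$ and $A$ polynomial in $K$;
\item $N=(p+1)(K-1)$, in polynomial time for fixed $p$ and $K$;
\item $N=2(p+1)K$, in expected polynomial time and with $C$ and $A$ polynomial in $p$ and $K$.
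\end{enumerate}
\end{theorem}

\subsection{Width Estimation from Samples}

Define the width of a distribution at total risk $\delta>0$ as $\bar w=\min\{K:R_K(\gamma)\le\delta\}$.

\begin{corollary}[Population guarantees]
\label{cor:pop}
Let $X$ be compact, let the sample be i.i.d.\ from $P$, and let $0<\eps,\delta'<1$. Take $(N,C,A)=(K,1,1)$ if $p=1$, and take one of the three choices in Theorem~\ref{thm:vector} otherwise. Let $\mathcal N$ be the size of an $\eps/(C\gamma)$-net of $X$. If
\[
n\ \ge\ \eps^{-2}\bigl(pN\mathcal N\log(1+1/\eps)+\log(2/\delta')\bigr),
\]
then with probability at least $1-\delta'$ the returned experts have risk at most $A(R_K(\gamma)+11q\eps)$.

For $p=1$, run the algorithm with $\eps=1/n$, and let $\widehat w_n$ be the least $K$ for which the returned empirical risk is at most $\delta$. If $R_{\bar w}(\gamma)\ne\delta$, then almost surely $\widehat w_n=\bar w$ for all large $n$.
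\end{corollary}

The geometry of $X$ enters this sample size. It affects neither the number of experts nor the running time on a given sample.

\section{Layer 2: The Computational Threshold}
\label{sec:hard}

Theorem~\ref{thm:sharp} gives data that need about $pk$ experts. It leaves open whether a better algorithm could use fewer than $pK$ experts on data that $K$ experts already fit. Our last theorem rules this out, up to lower-order terms.

We use the Unique Games Conjecture \citep{khot2002} in the following equivalent form \citep{khot2008}. An instance is a bipartite graph $(V,W,E)$, regular on $V$, with a permutation $\pi_{vw}$ of $\{1,\dots,m\}$ on each edge. A labeling $\ell$ satisfies $vw$ if $\pi_{vw}(\ell(w))=\ell(v)$. The conjecture says that for every $\xi>0$ there is an $m$ for which it is NP-hard to distinguish two cases: some labeling satisfies a fraction $1-\xi$ of the edges, or none satisfies more than a fraction $\xi$.

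\begin{theorem}[Hardness below the topological threshold]
\label{thm:hard}
Assume the Unique Games Conjecture. Let $p\ge2$, let $k$ be prime, and let $C\ge1$. There is $\beta_0>0$ such that, for every $\eta>0$, it is NP-hard under randomized reductions to distinguish the following cases for a sample with distinct inputs:
\begin{enumerate}
\item $\widehat R_{k+1}(1)\le\eta$;
\item $\widehat R_{p(k-1)}(C)\ge\beta_0$.
\end{enumerate}
\end{theorem}

\begin{remark}[The threshold]
Assume also that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Given $K\ge3$, let $k$ be the largest prime below $K$. Suppose that an algorithm met the guarantee of Theorem~\ref{thm:vector} with $N\le p(k-1)$, for some constants $C$ and $A$. With $\eps=\beta_0/3$ and $\eta=\beta_0/(3A)$, it would separate the two cases. Since $k=(1-o(1))K$, the least achievable number of experts is $(2-o(1))K$ for $p=2$. For every $p$ it lies between $(p-o(1))K$ and $(p+1)K$.
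\end{remark}

\section{Summary: From Branching to Auctions to the Threshold}

Width has a metric part and a topological part. The metric part is the branching number, which is witnessed by a set of pairwise conflicting observations. After a constant relaxation of the Lipschitz constant, the topological part multiplies it by at most $p+1$ on every input space. In the worst case the factor is asymptotically at least $p$. The auction attains the upper bound in polynomial time, also on noisy data. Under the Unique Games Conjecture, no efficient learner avoids the factor $p$.

Three questions remain. For $p\ge3$ we have not closed the gap between $p$ and $p+1$. The constants $C$ and $A$ are large for vector outputs, and we do not know their best dependence on $K$. Finally, our algorithms learn the experts and assign the observed examples to them. Routing a new input before its output is seen is a separate classification problem.

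\begin{thebibliography}{99}
\small
\bibitem[Akian et~al.(2012)]{akian2012} M.~Akian, S.~Gaubert, and A.~Guterman. Tropical polyhedra are equivalent to mean payoff games. \emph{Int. J. Algebra Comput.}, 22, 2012.
\bibitem[Bach(2018)]{bach2018} F.~Bach. Efficient algorithms for non-convex isotonic regression through submodular optimization. In \emph{NeurIPS}, 2018.
\bibitem[Bertsekas(1988)]{bertsekas1988} D.~P. Bertsekas. The auction algorithm: a distributed relaxation method for the assignment problem. \emph{Ann. Oper. Res.}, 14, 1988.
\bibitem[Bochnak et~al.(1998)]{bcr1998} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem[Brim et~al.(2011)]{brim2011} L.~Brim, J.~Chaloupka, L.~Doyen, R.~Gentilini, and J.-F. Raskin. Faster algorithms for mean-payoff games. \emph{Form. Methods Syst. Des.}, 38, 2011.
\bibitem[Candocia et~al.(2026)]{candocia2026} A.~Candocia, A.~Varma, and M.~Davenport. Provably learning mixtures of linear experts. arXiv:2611.05184, 2026.
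\bibitem[Cohen and Lusk(1976)]{cohen1976} F.~Cohen and E.~L. Lusk. Configuration-like spaces and the Borsuk--Ulam theorem. \emph{Proc. Amer. Math. Soc.}, 56, 1976.
\bibitem[Crandall et~al.(1992)]{crandall1992} M.~G. Crandall, H.~Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.}, 27, 1992.
\bibitem[Davenport and Schinzel(1965)]{davenport1965} H.~Davenport and A.~Schinzel. A combinatorial problem connected with differential equations. \emph{Amer. J. Math.}, 87, 1965.
\bibitem[de~Bruijn and Erd\H{o}s(1951)]{debruijn1951} N.~G. de~Bruijn and P.~Erd\H{o}s. A colour problem for infinite graphs and a problem in the theory of relations. \emph{Indag. Math.}, 13, 1951.
\bibitem[De~Lellis et~al.(2004)]{dgt2004} C.~De~Lellis, C.~R. Grisanti, and P.~Tilli. Regular selections for multiple-valued functions. \emph{Ann. Mat. Pura Appl.}, 183, 2004.
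\bibitem[De~Lellis and Spadaro(2011)]{ds2011} C.~De~Lellis and E.~Spadaro. $Q$-valued functions revisited. \emph{Mem. Amer. Math. Soc.}, 211, 2011.
\bibitem[Diakonikolas and Kane(2020)]{dk2020} I.~Diakonikolas and D.~M. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. In \emph{FOCS}, 2020.
\bibitem[Dinur et~al.(2009)]{dmr2009} I.~Dinur, E.~Mossel, and O.~Regev. Conditional hardness for approximate coloring. \emph{SIAM J. Comput.}, 39, 2009.
\bibitem[Dold(1983)]{dold1983} A.~Dold. Simple proofs of some Borsuk--Ulam results. \emph{Contemp. Math.}, 19, 1983.
\bibitem[Dumitrescu and T\'oth(2002)]{dumitrescu2002} A.~Dumitrescu and G.~T\'oth. Ramsey-type results for unions of comparability graphs. \emph{Graphs Combin.}, 18, 2002.
\bibitem[Dym et~al.(2024)]{dym2024} N.~Dym, H.~Lawrence, and J.~W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. In \emph{ICML}, 2024.
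\bibitem[Frank(1980)]{frank1980} A.~Frank. On chain and antichain families of a partially ordered set. \emph{J. Combin. Theory Ser. B}, 29, 1980.
\bibitem[Goldberg and Jerrum(1995)]{goldberg1995} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.}, 18, 1995.
\bibitem[Gottlieb et~al.(2014)]{gkk2014} L.-A. Gottlieb, A.~Kontorovich, and R.~Krauthgamer. Efficient classification for metric data. \emph{IEEE Trans. Inform. Theory}, 60, 2014.
\bibitem[Gottlieb et~al.(2017)]{gkk2017} L.-A. Gottlieb, A.~Kontorovich, and R.~Krauthgamer. Efficient regression in metric spaces via approximate Lipschitz extension. \emph{IEEE Trans. Inform. Theory}, 63, 2017.
\bibitem[Greene and Kleitman(1976)]{greene1976} C.~Greene and D.~J. Kleitman. The structure of Sperner $k$-families. \emph{J. Combin. Theory Ser. A}, 20, 1976.
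\bibitem[Guzm\'an-Rivera et~al.(2012)]{guzman2012} A.~Guzm\'an-Rivera, D.~Batra, and P.~Kohli. Multiple choice learning: learning to produce multiple structured outputs. In \emph{NeurIPS}, 2012.
\bibitem[Huang et~al.(2013)]{huang2013} M.~Huang, R.~Li, and S.~Wang. Nonparametric mixture of regression models. \emph{J. Amer. Statist. Assoc.}, 108, 2013.
\bibitem[Karasev(2009)]{karasev2009} R.~N. Karasev. The genus and the category of configuration spaces. \emph{Topology Appl.}, 156, 2009.
\bibitem[Khot(2002)]{khot2002} S.~Khot. On the power of unique 2-prover 1-round games. In \emph{STOC}, 2002.
\bibitem[Khot et~al.(2007)]{kkmo2007} S.~Khot, G.~Kindler, E.~Mossel, and R.~O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? \emph{SIAM J. Comput.}, 37, 2007.
\bibitem[Khot and Regev(2008)]{khot2008} S.~Khot and O.~Regev. Vertex cover might be hard to approximate to within $2-\eps$. \emph{J. Comput. System Sci.}, 74, 2008.
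\bibitem[Li et~al.(2006)]{liwu2006} K.~Li, X.~Wu, D.~Z. Chen, and M.~Sonka. Optimal surface segmentation in volumetric images: a graph-theoretic approach. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 28, 2006.
\bibitem[Li(2026)]{li2026} X.~Li. Structural learning theory: a metric-topology factorization approach. arXiv preprint, February 2026.
\bibitem[McShane(1934)]{mcshane1934} E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40, 1934.
\bibitem[Megiddo and Tamir(1982)]{megiddo1982} N.~Megiddo and A.~Tamir. On the complexity of locating linear facilities in the plane. \emph{Oper. Res. Lett.}, 1, 1982.
\bibitem[Mirsky(1971)]{mirsky1971} L.~Mirsky. A dual of Dilworth's decomposition theorem. \emph{Amer. Math. Monthly}, 78, 1971.
\bibitem[Pal et~al.(2022)]{pal2022} S.~Pal, A.~Mazumdar, R.~Sen, and A.~Ghosh. On learning mixture of linear regressions in the non-realizable setting. In \emph{ICML}, 2022.
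\bibitem[Smale(1987)]{smale1987} S.~Smale. On the topology of algorithms, I. \emph{J. Complexity}, 3, 1987.
\bibitem[Trevisan(2001)]{trevisan2001} L.~Trevisan. Non-approximability results for optimization problems on bounded degree instances. In \emph{STOC}, 2001.
\bibitem[Vassiliev(1988)]{vassiliev1988} V.~A. Vassiliev. Braid group cohomologies and algorithm complexity. \emph{Funct. Anal. Appl.}, 22, 1988.
\bibitem[Yi et~al.(2014)]{yi2014} X.~Yi, C.~Caramanis, and S.~Sanghavi. Alternating minimization for mixed linear regression. In \emph{ICML}, 2014.
\bibitem[Zuckerman(2007)]{zuckerman2007} D.~Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. \emph{Theory Comput.}, 3, 2007.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:found}}

The proof of Theorem~\ref{thm:factor} uses Lemma~\ref{lem:palette} and Theorem~\ref{thm:auction}, which are proved independently in Appendix~\ref{app:auction}.

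\subsection{Proof of Lemma~\ref{lem:ext}}

\begin{proof}
We may assume that $S$ is nonempty. Since the norm is the maximum norm, it suffices to treat one coordinate. Put $g(x)=\sup_u\{y_u-\rho_u-\gamma\,d(x,x_u)\}$. The hypothesis gives $g(x_v)\le y_v+\rho_v$, and the term $u=v$ gives $g(x_v)\ge y_v-\rho_v$. So $g$ is finite and $\gamma$-Lipschitz. Clipping it to $[0,1]$ increases neither its Lipschitz constant nor its distance to any output in $[0,1]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:factor}}

\begin{proof}
For $p=1$, write $u\prec v$ if $y_v-y_u>\gamma\,d(u,v)$. By the triangle inequality this is a strict partial order, and its chains are the cliques. Color each $u$ by the length of the longest chain ending at $u$. This uses at most $k$ colors and separates all conflicting pairs.

Let $p\ge2$, and fix a palette from Lemma~\ref{lem:palette}, with its constants $N$ and $C$. A graph is $N$-colorable if all its finite subgraphs are \citep{debruijn1951}. So we may assume that $S$ is finite and, after a translation, that its outputs are nonnegative.

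For a positive integer $m$, let $\hat y_u$ be $my_u$ rounded to a nearest integer vector. For $u\ne v$, put $\hat d(u,v)=\lceil m\gamma\,d(u,v)\rceil+1$. This defines an integral instance. Rounding changes output distances by at most $1$, so each of its conflicts is a conflict of $S$ at level $\gamma$. Hence it has no clique of size $k+1$. Theorem~\ref{thm:auction} now gives a partition into at most $N$ classes, in each of which
\[
\|y_u-y_v\|\le C\gamma\,d(u,v)+(2C+1)/m .
\]
Some partition occurs for infinitely many $m$. Its classes have no conflict at level $C\gamma$. The stated bounds on the constants follow from $C=O(NB)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

Fix $p\ge2$ and a prime $k$. Write $t=(t_i)_{i\in\Z_k}\in(\R^p)^k$ and $\|t\|=\max_i\|t_i\|$. An element $\omega\in\Z_k$ acts isometrically by $(\omega t)_i=t_{i+\omega}$. The set
\[
\Sigma=\Bigl\{t:\ \sum_it_i=0,\ \|t\|=\tfrac12\Bigr\}
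\]
is an invariant sphere of dimension $p(k-1)-1$.

\begin{lemma}[Unavoidable monodromy]
\label{lem:top}
There are a compact invariant set $T\subseteq\Sigma$ and a number $\sigma\in(0,1]$ with the following properties.
\begin{enumerate}
\item $\|t_i-t_j\|\ge\sigma$ for all $t\in T$ and $i\ne j$.
\item For every $\delta>0$ there is a finite invariant set $T_\delta\subseteq T$ such that every coloring $\chi$ of $T_\delta$ with $p(k-1)$ colors admits $t,t'\in T_\delta$ and $\omega\ne0$ with
\[
\|t-t'\|\le\delta\qquad\text{and}\qquad\chi(t)=\chi(\omega t').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Call an open set $O\subseteq\Sigma$ \emph{free} if $O\cap\omega O=\emptyset$ for all $\omega\ne0$.

Suppose that the translates of free sets $O_1,\dots,O_r$ cover $\Sigma$. For each $t$ and $j$, at most one $\omega$ gives a positive weight $\dist(t,\Sigma\setminus\omega O_j)$. After normalization, these weights define an equivariant map from $\Sigma$ to the $r$-fold join of $\Z_k$. This join is a free complex of dimension $r-1$. By the theorem of \citet{dold1983}, there is no equivariant map from an $s$-connected $\Z_k$-space to a free $\Z_k$-complex of dimension at most $s$. Since $\Sigma$ is $(p(k-1)-2)$-connected,
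\begin{equation}
\label{eq:genus}
r\ge p(k-1).
\end{equation}

Let $\pi$ be a partition of $\Z_k$ into $a$ blocks, where $2\le a\le k-1$. Let $O_\pi$ be the open set of $t\in\Sigma$ for which every distance $\|t_i-t_j\|$ within a block is smaller than every distance between blocks. If $t\in O_\pi\cap O_{\pi'}$, both partitions arise by thresholding the same distances, so one refines the other. Hence the sets $O_\pi$ with a given $a$ are pairwise disjoint.

A partition fixed by some $\omega\ne0$ is fixed by all of $\Z_k$, so its blocks have equal size. Since $k$ is prime, $\Z_k$ therefore acts freely on the partitions with $a$ blocks. The union of the $O_\pi$ over a set of orbit representatives is thus a free set. This gives $k-2$ free sets, one for each $a$. Their translates cover every $t$ with a repeated entry. Let $T$ be the part of $\Sigma$ that they do not cover. It is compact and invariant, which gives the first property.

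Let $T_\delta\subseteq T$ be finite and invariant, with every point of $T$ at distance less than $\delta/2$ from it. Suppose that a coloring $\chi$ with $N=p(k-1)$ colors violates the second property. Then the open $\delta/2$-neighborhoods $O'_1,\dots,O'_N$ of its color classes in $\Sigma$ are free, and they cover $T$. The $k$ points of an orbit in $T$ lie in $k$ different sets $O'_c$. So one of them lies in $O'_1\cup\dots\cup O'_{N-k+1}$. The sphere is now covered by the translates of $(N-k+1)+(k-2)=N-1$ free sets. This contradicts \eqref{eq:genus}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By rescaling the metric, we may take $\gamma=4/\sigma$. Put $\delta=\sigma/(8C\gamma)$. The inputs are the points $t\in T_\delta$, the output at $t$ is $t_0$, and for $t\ne t'$
\[
d(t,t')=\delta+\min_\omega\|t-\omega t'\| .
\]

Suppose that $t^0,\dots,t^k$ form a clique. Outputs differ by at most $1$, so each $t^a$ is at distance less than $\sigma/4$ from some translate of $t^0$. Two of them, say $t^a$ and $t^b$, are close to the same translate, so $\|t^a-t^b\|<\sigma/2$. For $\omega\ne0$ we have $\|t^b-\omega t^b\|\ge\sigma$, and hence $\|t^a-\omega t^b\|>\sigma/2$. Therefore $d(t^a,t^b)\ge\|t^a-t^b\|\ge\|t^a_0-t^b_0\|$. Since $\gamma\ge1$, this pair does not conflict. So $\br(S;\gamma)\le k$.

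Now take any coloring with $p(k-1)$ colors, and let $t,t',\omega$ be as in Lemma~\ref{lem:top}. The observations $t$ and $\omega t'$ have the same color and are at distance at most $2\delta$. Their outputs differ by $\|t_0-t'_\omega\|\ge\sigma-\delta>2C\gamma\delta$. So they conflict at level $C\gamma$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:multi}}

\begin{proof}
Let $S=\{(x,y):y\in F(x)\}$ and $\gamma=3k^2$. By Theorem~\ref{thm:factor}, it suffices to show that $\br(S;\gamma)\le k$.

Let $I$ be a clique with $1\le|I|\le k+1$. Let $Y_I$ be its set of outputs and $\Delta$ the diameter of $Y_I$. We claim that, for every $u\in I$, the multiset $F(x_u)$ has at least $|I|$ points within distance $(|I|-1)\Delta/\gamma$ of $Y_I$. This is impossible for $|I|=k+1$, so the claim proves the bound.

The claim is clear for $|I|=1$. Otherwise, delete a longest edge from a minimum spanning tree of $Y_I$. This splits $I$ into parts $I_1,I_2$ with $\dist(Y_{I_1},Y_{I_2})\ge\Delta/k>0$. Pick $v\in I_j$. By induction, $F(x_v)$ has $|I_j|$ points within $(|I|-2)\Delta/\gamma$ of $Y_{I_j}$. Since $d(u,v)\le\Delta/\gamma$, the multiset $F(x_u)$ has $|I_j|$ points within $(|I|-1)\Delta/\gamma\le\Delta/(3k)$ of $Y_{I_j}$. The two neighborhoods are disjoint, and the claim follows.

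For the lower bound, let $F$ be the identity on the space of $k$-point multisets, with the matching metric. Write $[t]$ for the multiset of entries of $t$. Suppose that $p(k-1)$ continuous experts cover $F$. Since $T$ is compact, there is $\delta<\sigma/2$ such that $\|g_c([t])-g_c([t'])\|<\sigma/2$ for all $c$ and all $t,t'\in T$ with $\|t-t'\|\le\delta$. Color each $t\in T_\delta$ by some $c$ with $g_c([t])=t_0$. Lemma~\ref{lem:top} then gives $t,t'$ and $\omega\ne0$ with $\sigma-\delta\le\|t_0-t'_\omega\|<\sigma/2$, a contradiction.
\end{proof}

\section{Proofs for Section~\ref{sec:auction}}
\label{app:auction}

\subsection{Proof of Lemma~\ref{lem:palette}}

\begin{proof}
Consider a family of at most $k$ affine functions $f_i(z)=\ip{z}{y_i}+b_i$ with distinct slopes. Call $z$ a \emph{tie point} if $\max_if_i(z)$ is attained at least twice.

Suppose that \eqref{eq:palette} fails at $z_c$ for every $i$. Let $f_i$ be maximal at $z_c$. Then some $j$ has $f_i(z_c)-f_j(z_c)<2\|y_i-y_j\|$. Moving a distance $2$ along a suitable coordinate axis makes $f_j$ exceed $f_i$. So there is a tie point $t_c$ with $\|t_c-z_c\|\le2$. For parts 1 and 2, it thus suffices to show that no family has a tie point within distance $2$ of every $z_c$.

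\smallskip\noindent\textbf{(1) The plane.}
Let $N=2k-1$, $\Lambda=16N^2$ and $z_c=\Lambda(c,c^2)$. The orientation determinant of three of these points, in increasing order, is at least $2\Lambda^2$. Moving each point by at most $2$ changes it by at most $16\Lambda N^2+32<2\Lambda^2$. So any tie points $t_1,\dots,t_N$ as above are the vertices of a strictly convex polygon.

For each $c$, choose a direction $e_c$ such that the line $t_c+\R e_c$ meets the polygon only at $t_c$, and such that the numbers $\ip{e_c}{y_i}$ are distinct. For small $\tau>0$, each of the points $t_c\pm\tau e_c$ has a unique maximizing index. These two indices differ. Indeed, among the indices tied at $t_c$, one has the largest value of $\ip{e_c}{y_i}$ and the other has the smallest. For small $\tau$, the segments $[t_c-\tau e_c,t_c+\tau e_c]$ are also edges of a strictly convex $2N$-gon.

List the maximizing indices around this $2N$-gon, starting with one of those edges, and merge equal neighbors. The resulting sequence has length at least $N+1=2k$. It has no subsequence $i,j,i,j$ with $i\ne j$. Otherwise the two corresponding chords would cross, whereas the regions where $f_i$ and $f_j$ are uniquely maximal are convex and disjoint. A sequence on $k$ symbols with no equal neighbors and no such subsequence has length at most $2k-1$ \citep{davenport1965}. This is a contradiction. The height is at most $32N^4$.

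\smallskip\noindent\textbf{(2) General dimension.}
Let $N=(p+1)(k-1)$. Let $\mathcal B\subseteq\R^{pN}$ be the set of tuples $(t_1,\dots,t_N)$ that consist of tie points of a single family. A family with a tie point has $a\ge2$ members. Subtracting $f_1$ from all members, and multiplying them by a positive constant, preserves tie points. So the normalized families form a semialgebraic set of dimension at most $(p+1)(a-1)-1\le N-1$.

For a given family, each $t_c$ lies in a finite union of hyperplanes. Hence $\mathcal B$ is the projection of a semialgebraic set of dimension at most $N-1+(p-1)N<pN$. Projection and closure do not increase semialgebraic dimension \citep[Section~2.8]{bcr1998}. Therefore some rational tuple has a neighborhood disjoint from $\mathcal B$. The set $\mathcal B$ is invariant under dilation, so a suitable large integer multiple of this tuple is a palette.

\smallskip\noindent\textbf{(3) Random palettes.}
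Put $D=(p+1)k$, $N=2D$, $t=2000k^2$ and $\Lambda=5pk^2t=10^4pk^4$. By repeating functions, we may describe each family by exactly $D$ real parameters. Call $z$ \emph{bad} for the family if
\[
(f_i(z)-f_j(z))^2<4\|y_i-y_j\|_2^2\qquad\text{for some }i,j.
\]
At a point that is not bad, \eqref{eq:palette} holds for the maximizing index.

Fix a family and a pair with $y_i\ne y_j$. Some coordinate of $y_i-y_j$ has absolute value at least $\|y_i-y_j\|_2/\sqrt p$. Given the other coordinates of $z$, at most $4\sqrt p+1\le5p$ values of that coordinate satisfy the displayed inequality. So a uniform $z\in\{1,\dots,\Lambda\}^p$ is bad with probability at most $5pk^2/\Lambda=1/t$.

Draw $Nt$ independent points. Let $\mathcal E$ be the event that some family makes the first $N$ points bad. Given $\mathcal E$, fix such a family. By Markov's inequality, with probability at least $1/2$ it makes at most $2N$ of the other points bad.

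A system of $s\ge D$ quadratic polynomials in $D$ variables has at most $(16es/D)^D$ sign patterns \citep{goldberg1995}. Taking $s=k^2Nt$, we see that the families produce at most $(32ek^2t)^D$ different bad subsets of the $Nt$ points. Under a random reordering, a fixed subset of size at most $3N$ contains the first $N$ points with probability at most $(3/t)^N$. Therefore
\[
\Pr(\mathcal E)\le2\,(32ek^2t)^D(3/t)^{2D}=2\,(288e/2000)^D\le\tfrac12 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:winner}}

\begin{proof}
Give each context $c$ two slots, $(c,1)$ and $(c,2)$. Place an observation $u_\alpha$ in each of the $2N$ slots $\alpha$, with repetitions allowed. Define
\[
\Phi=\sum_{c=1}^N\Bigl(s_c(u_{c,1})+s_c(u_{c,2})+\|y_{u_{c,1}}-y_{u_{c,2}}\|\Bigr)
-\lambda\sum_{\{\alpha,\alpha'\}}d(u_\alpha,u_{\alpha'}),
\]
where the last sum is over unordered pairs of slots. Start from any placement, and change one slot at a time as long as $\Phi$ increases. The function $\Phi$ is integer-valued and polynomially bounded, so we reach a local maximum in polynomial time. Let $U$ be the set of observations that occur in it.

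\smallskip\noindent\textbf{Step 1: $U$ is a clique.}
Let $u\ne v$ occupy slots $\alpha$ and $\alpha'$, which belong to contexts $c$ and $c'$. Put
\[
G=\sum_{\alpha''\ne\alpha,\alpha'}\bigl(d(v,u_{\alpha''})-d(u,u_{\alpha''})\bigr).
\]
Replacing $u$ by $v$ in slot $\alpha$ does not increase $\Phi$. Neither does replacing $v$ by $u$ in slot $\alpha'$. Each replacement lowers the norm term by at most $\|y_u-y_v\|$. Hence
\begin{align*}
0&\ge s_c(v)-s_c(u)-\|y_u-y_v\|+\lambda\,d(u,v)-\lambda G,\\
0&\ge s_{c'}(u)-s_{c'}(v)-\|y_u-y_v\|+\lambda\,d(u,v)+\lambda G .
\end{align*}
When we add these inequalities, both $G$ and the bids cancel. This leaves
\[
2\lambda\,d(u,v)\le\ip{z_c-z_{c'}}{y_u-y_v}+2\|y_u-y_v\|\le(2B+2)\|y_u-y_v\| .
\]
Since $\lambda=B+2$ and $d(u,v)>0$, we get $d(u,v)<\|y_u-y_v\|$. So $U$ is a clique. In particular, its outputs are distinct.

\smallskip\noindent\textbf{Step 2: if $|U|\le k$, some observation wins.}
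Define
\[
\Psi(v)=\lambda\sum_\alpha d(v,u_\alpha),\qquad \tilde s_c(v)=s_c(v)-\Psi(v).
\]
The function $\Psi$ is $L$-Lipschitz and does not depend on $c$. Apply Definition~\ref{def:palette} to the outputs of $U$, with bids $b_v-\Psi(v)$. We obtain a context $c$ and an observation $a\in U$ such that
\begin{equation}
\label{eq:clear}
\tilde s_c(a)\ge\tilde s_c(v)+2\|y_a-y_v\|\qquad\text{for all }v\in U.
\end{equation}

Write $u=u_{c,1}$ and $u'=u_{c,2}$. Replacing $u$ by an arbitrary observation $v$ in slot $(c,1)$ changes $\Phi$ by exactly
\[
\tilde s_c(v)+\|y_v-y_{u'}\|-\tilde s_c(u)-\|y_u-y_{u'}\|+\lambda\,d(u,v).
\]
This change is not positive, so
\begin{equation}
\label{eq:local}
\tilde s_c(v)+\|y_v-y_{u'}\|\le\tilde s_c(u)+\|y_u-y_{u'}\|\qquad\text{for all observations }v.
\end{equation}
Taking $v=a$ gives $\tilde s_c(a)-\tilde s_c(u)\le\|y_a-y_u\|$. Together with \eqref{eq:clear}, this forces $y_a=y_u$, and hence $u=a$. By symmetry, $u'=a$.

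Now \eqref{eq:local} reads $\tilde s_c(a)\ge\tilde s_c(v)+\|y_a-y_v\|$ for all $v$. Since $\Psi$ is $L$-Lipschitz,
\[
s_c(a)\ge s_c(v)+\|y_a-y_v\|-L\,d(a,v)\qquad\text{for all }v.
\]
So $a$ wins $c$ at rate $L$, contrary to the hypothesis. Therefore $|U|\ge k+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:auction}}

\begin{proof}
If the auction stops in step~1, the claim follows from the remark after \eqref{eq:win}.

We next show that an observation with a positive bid never wins at rate $L$. Consider the moment just before its bid was last raised. Call the observation $u$. For every $c$ there was some $v\ne u$ with
\[
s_c(u)<s_c(v)+\|y_u-y_v\|-(L+1)\,d(u,v).
\]
Since then, $s_c(u)$ has increased by $1\le d(u,v)$, and $s_c(v)$ has not decreased. So $u$ does not win $c$ at rate $L$. Thus, if the auction stops in step~3, Lemma~\ref{lem:winner} applies and returns a clique.

Every round that does not stop in step~1 raises a bid. So after $n((B+C)M+1)$ rounds, some $v$ has $b_v>(B+C)M$. Every $u$ with $b_u=0$ then satisfies $s_c(v)-s_c(u)>CM\ge C\,d(u,v)$ for all $c$, and wins nothing. After one more round, all bids are positive. Hence the number of rounds and all bids are polynomially bounded.
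\end{proof}

\subsection{Proof of Theorem~\ref{thm:scalar}}

\begin{proof}
Let $m=\lceil q/\eps\rceil$. For each observation $i$ and each $0\le j<m$, place the interval $[y_i-j/m,\,y_i+j/m]$ over $x_i$, with weight $((j+1)^q-j^q)/m^q$. Suppose that the best expert has error $e_i$ at observation $i$. The intervals of $i$ that all experts miss then have total weight $(\lceil me_i\rceil/m)^q$. This number lies between $e_i^q$ and $e_i^q+\eps$. So it suffices to maximize the total weight of the intervals that are hit.

Let interval $I$ be $[a_I,a'_I]$, placed over $x_I$ with weight $\mu_I$. Write $I\prec J$ if $a_J-a'_I>\gamma\,d(x_I,x_J)$. This is a strict partial order. The intervals hit by one $\gamma$-Lipschitz expert form an antichain. Conversely, by Lemma~\ref{lem:ext}, every antichain is hit by one such expert. So we need a heaviest union of $K$ antichains.

Consider the linear program that maximizes $\sum_I\mu_I(h_I-l_I)$ subject to
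\[
0\le l_I\le h_I\le K,\qquad h_I\le l_I+1,\qquad h_I\le l_J\ \text{ whenever }I\prec J .
\]
It has only difference constraints and bounds. Its matrix is therefore totally unimodular, and an integral optimum can be found in polynomial time. In an integral solution, the intervals with $(l_I,h_I)=(c-1,c)$ form an antichain for each $c=1,\dots,K$. Conversely, let $\mathcal F$ be a union of $K$ antichains. Let $l_I$ be the length of the longest chain of $\mathcal F$ strictly below $I$, and let $h_I=l_I+\mathbf 1[I\in\mathcal F]$. This is a feasible solution whose value is the weight of $\mathcal F$. So the program solves the problem exactly.

The value of a maximization linear program is concave in its right-hand side, and hence in $K$. The optimal rounded risk is thus convex in $K$. Letting $m\to\infty$ shows that $\widehat R_K(\gamma)$ is convex.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:vector}}

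\begin{proof}
Let $M$ be the least positive integer with $(2C)^q(K+1+3^q)\le\eps M^q$. Let $\hat y_i$ be $My_i$ rounded to a nearest integer vector. The algorithm keeps a counter $m_i$ for each observation, initially zero, and sets $r_i=\lceil m_i^{1/q}\rceil$. For $i\ne j$, define
\[
\hat d(i,j)=\min\{M,\lceil M\gamma\,d(x_i,x_j)\rceil\}+1+r_i+r_j .
\]
This is an integer metric. Run the auction on $(\hat y,\hat d)$. If it returns a clique of size $K+1$, add one to the counters of its members and repeat. Otherwise, stop.

\smallskip\noindent\textbf{Bounding the counters.}
Fix optimal experts for $\widehat R_K(\gamma)$, and let $e_i\le1$ be the error of the best of them at observation $i$. If $i$ and $j$ conflict in the integral instance, then $\hat d(i,j)<M$. The truncation is then inactive, and so
\[
\|y_i-y_j\|>\gamma\,d(x_i,x_j)+(r_i+r_j)/M .
\]
In a clique of size $K+1$, two members $i,j$ have the same best expert. Hence $e_i+e_j>(r_i+r_j)/M$, and one of them, say $i$, has $m_i\le r_i^q<(Me_i)^q$. Charge the iteration to $i$. Its counter then increases, so $i$ is charged at most $(Me_i)^q+1$ times. There are thus at most $n(M^q+1)$ iterations, and at the end
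\begin{equation}
\label{eq:counters}
\frac1n\sum_im_i\le(K+1)\bigl(M^q\widehat R_K(\gamma)+1\bigr).
\end{equation}

\smallskip\noindent\textbf{Building the experts.}
Put $\rho_i=C(r_i+2)/M$. Within each class of the final partition, $\|\hat y_i-\hat y_j\|\le C\hat d(i,j)$. Therefore
\[
\|y_i-y_j\|\le C\gamma\,d(x_i,x_j)+\rho_i+\rho_j .
\]
Lemma~\ref{lem:ext} gives, for each class, an explicit $C\gamma$-Lipschitz expert with error at most $\rho_i$ at each member $i$. Also $(r_i+2)^q\le(m_i^{1/q}+3)^q\le2^q(m_i+3^q)$. By \eqref{eq:counters}, the empirical risk is at most
\[
(2C)^q\Bigl((K+1)\widehat R_K(\gamma)+\frac{K+1+3^q}{M^q}\Bigr)\le A\,\widehat R_K(\gamma)+\eps .
\]

The three special cases come from Lemma~\ref{lem:palette}. In the second, the palette is a fixed list that depends only on $p$ and $K$. In the third, the palette property is used only to show that $|U|\ge K+1$ in Lemma~\ref{lem:winner}. If this ever fails, we draw a new list and restart. The expected number of draws is at most two.
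\end{proof}

\subsection{Proof of Corollary~\ref{cor:pop}}

\begin{proof}
Given a $C\gamma$-Lipschitz expert, replace its value at $x$ by its value at a nearest net point, rounded down to $\eps\Z^p$. This changes the expert by at most $2\eps$, and the loss of an $N$-tuple by at most $2q\eps$. There are at most $(1+1/\eps)^{pN\mathcal N}$ rounded tuples. By Hoeffding's inequality and a union bound, with probability at least $1-\delta'$ we have $|R-\widehat R|\le5q\eps$ for all $N$-tuples of $C\gamma$-Lipschitz experts.

Since $K\le N$ and $C\ge1$, this also covers all $K$-tuples of $\gamma$-Lipschitz experts. So the returned experts have risk at most
\[
A\bigl(R_K(\gamma)+5q\eps\bigr)+\eps+5q\eps\le A\bigl(R_K(\gamma)+11q\eps\bigr).
\]

For $p=1$, take $\delta'=n^{-2}$ in the uniform bound and apply the Borel--Cantelli lemma. For each $K$, the returned empirical risk converges almost surely to $R_K(\gamma)$. The number $\bar w$ is finite, because $K$ constant experts have risk at most $K^{-q}$. The limit exceeds $\delta$ for $K<\bar w$, and is less than $\delta$ for $K=\bar w$. The claim follows.
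\end{proof}

\section{Proofs for Section~\ref{sec:hard}}

The reduction builds a graph with a $\Z_k$-action, and then takes its product with the set $T_\delta$ of Lemma~\ref{lem:top}. In the first case the graph carries a hidden circular coordinate, which allows $k+1$ experts. In the second case it carries no useful structure, and the topological obstruction remains.

\subsection{A Graph with a Hidden Circle}

Let $Q\ge3$ be a multiple of $k$. Give $\Z_Q$ the cyclic distance, and let $\omega\in\Z_k$ act on it by adding $\omega Q/k$.

\begin{lemma}
\label{lem:graph}
Assume the Unique Games Conjecture. For all $k$, $Q$ and $\alpha>0$ there is a number $D$ with the following property. Let $H$ be a graph of maximum degree at most $D$, on which $\Z_k$ acts by automorphisms. For every $\eta'>0$, it is NP-hard under randomized reductions to distinguish these cases:
\begin{enumerate}
\item There are an equivariant map $\theta:H\to\Z_Q$ and a set of at most $\eta'|H|$ bad vertices, such that $\theta$ changes by at most $1$ along every edge with no bad endpoint.
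\item For every set $U$ of at least $\alpha|H|$ vertices and every $\omega\in\Z_k$, there are vertices $h,h'$ at distance at most $1$ with $h\in U$ and $\omega h'\in U$.
\end{enumerate}
\end{lemma}

It is essential that $D$ does not depend on $\eta'$.

\begin{proof}
Let $\mathcal T$ be the Markov operator on $\Z_Q^m$ that adds an independent uniform element of $\{-1,0,1\}$ to each coordinate. In one coordinate it is symmetric, and its nontrivial eigenvalues have absolute value less than one. Let $\Inf_i^{\le r}$ denote the degree-$r$ influence of coordinate $i$. It is convex in its argument. For a $[0,1]$-valued function it is at most $1$, and its sum over $i$ is at most $r$.

We use the following consequence of \citet[Theorem~3.1]{dmr2009}. There are $r$ and $\tau,\kappa>0$, depending only on $Q$ and $\alpha$, such that for all $m$ and all $f,f':\Z_Q^m\to[0,1]$,
\begin{equation}
\label{eq:dmr}
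\E f,\ \E f'\ge\alpha/2\ \text{ and }\ \max_i\Inf_i^{\le r}(f)<\tau
\quad\Longrightarrow\quad\E[f\,\mathcal Tf']\ge\kappa .
\end{equation}

\smallskip\noindent\textbf{A distribution on pairs.}
Take a unique game $(V,W,E)$ with parameter $\xi<\alpha\tau^2/(16r)$. The vertex set of $H$ is $E\times\Z_Q^m$, and $\Z_k$ acts on all $m$ coordinates. We regard an edge $e\in E$ as a copy of its endpoint $w(e)\in W$.

Draw a pair of vertices as follows. Choose a uniform $v\in V$ and independent uniform neighbors $w,w'$ of $v$. Choose uniform edges $e$ at $w$ and $e'$ at $w'$. Choose a uniform $a\in\Z_Q^m$, and obtain $a'$ from it by one step of $\mathcal T$. Output
\[
h=(e,\,a\circ\pi_{vw}),\qquad h'=(e',\,a'\circ\pi_{vw'}).
\]
Each of $h$ and $h'$ is uniformly distributed.

If a labeling $\ell$ satisfies a fraction $1-\xi$ of the edges, put $\theta(e,a)=a_{\ell(w(e))}$. This map is equivariant. With probability at least $1-2\xi$, both $vw$ and $vw'$ are satisfied. In that event, $\theta(h)=a_{\ell(v)}$ and $\theta(h')=a'_{\ell(v)}$ differ by at most $1$.

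Suppose instead that no labeling satisfies more than a fraction $\xi$. Fix $U$ with $|U|\ge\alpha|H|$, and fix $\omega$. Let $f_w(a)$ be the fraction of edges $e$ at $w$ with $(e,a)\in U$. Let $f_v(a)$ be the average of $f_w(a\circ\pi_{vw})$ over the neighbors $w$ of $v$, and put $f'_v(a)=f_v(\omega a)$. Then
\[
\Pr(h\in U,\ \omega h'\in U)=\E_v\,\E[f_v\,\mathcal Tf'_v].
\]
At least a fraction $\alpha/2$ of the vertices $v$ have $\E f_v=\E f'_v\ge\alpha/2$.

Less than a fraction $\alpha/4$ of the vertices $v$ have a coordinate $i$ with $\Inf_i^{\le r}(f_v)\ge\tau$. To see this, label each such $v$ by such an $i$. By convexity, at least a fraction $\tau/2$ of its neighbors $w$ have $\Inf^{\le r}_{\pi_{vw}^{-1}(i)}(f_w)\ge\tau/2$. Each $w$ has at most $2r/\tau$ coordinates of influence at least $\tau/2$, and we label it by a random one, if there is any. If the fraction of such $v$ were at least $\alpha/4$, this labeling would satisfy an expected fraction at least $\alpha\tau^2/(16r)>\xi$.

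So \eqref{eq:dmr} applies to at least a fraction $\alpha/4$ of the vertices $v$, and
\begin{equation}
\label{eq:sound}
\Pr(h\in U,\ \omega h'\in U)\ge\beta:=\alpha\kappa/4 .
\end{equation}

\smallskip\noindent\textbf{Reducing the degree.}
Put $D_0=\lceil100/\beta\rceil$ and $D=\lceil80(1+kD_0)/\beta\rceil$. Draw $D_0|H|$ independent pairs. The \emph{load} of an orbit is the number of drawn endpoints in it. Discard every pair that has an endpoint in an orbit of load greater than $D$. The edges of $H$ are all translates of the remaining pairs, with loops omitted. So $H$ is invariant and has maximum degree at most $D$.

Given one pair, the orbit of either endpoint has expected load at most $2+2kD_0$. By Markov's inequality, the pair is discarded with probability at most $\beta/20$. So with probability at least $0.9$, less than a fraction $\beta/2$ of the pairs is discarded.

In the second case, use \eqref{eq:sound}, Chernoff's bound and a union bound. Except with probability $k2^{|H|}e^{-\beta D_0|H|/8}<0.1$, every $(U,\omega)$ is witnessed by at least a fraction $\beta/2$ of the drawn pairs. With probability at least $0.8$, a witness therefore survives for every $(U,\omega)$.

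In the first case, consider the drawn pairs along which $\theta$ changes by more than $1$. Call all translates of their endpoints bad. With probability at least $0.9$, there are at most $40k\xi D_0|H|$ bad vertices. This is at most $\eta'|H|$ if $\xi$ is small enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{proof}
Take $\sigma$ from Lemma~\ref{lem:top}, and set
\[
N=p(k-1),\qquad\delta=\frac{\sigma}{8C},\qquad
\alpha=\frac1{2N^{|T_\delta|}},\qquad
\beta_0=\frac{(\sigma/8)^q}{2|T_\delta|}.
\]
Let $Q$ be a multiple of $k(k+1)$ with $Q\ge k(k+1)/\delta$. Take $D$ from Lemma~\ref{lem:graph}, and let $H$ be an instance of that lemma with $\eta'=\eta\,(D+1)^{-1/\delta}$.

The inputs are the pairs $u=(h,t)\in H\times T_\delta$, on which $\Z_k$ acts diagonally. The output at $(h,t)$ is $t_0+(\frac12,\dots,\frac12)\in[0,1]^p$. Define
\[
\rho\bigl((h,t),(h',t')\bigr)=\min\Bigl\{1,\ \max\bigl\{\delta\dist_H(h,h'),\ \|t-t'\|\bigr\}\Bigr\}.
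\]
For $u\ne v$, let $d(u,v)=\delta+\min_\omega\rho(u,\omega v)$. Since $\rho$ is an invariant metric, $d$ is a metric. The estimates below leave a fixed margin, so the finitely many constants can be replaced by nearby rational numbers.

\smallskip\noindent\textbf{First case.}
Discard every $(h,t)$ for which $h$ is within distance $1/\delta$ of a bad vertex. This removes at most a fraction $\eta$ of the sample. Split $\Z_Q$ into $k+1$ arcs of $Q/(k+1)$ points, and color each remaining $(h,t)$ by the arc that contains $\theta(h)$.

Let $u=(h,t)$ and $v=(h',t')$ have the same color, and suppose that $\rho(u,\omega v)<1$. Then a path of length less than $1/\delta$ joins $h$ to $\omega h'$, and it contains no bad vertex. So $\theta(h)$ and $\theta(h')+\omega Q/k$ are at distance less than $Q/(k(k+1))$. Also $\theta(h)$ and $\theta(h')$ are at distance less than $Q/(k+1)$. These two bounds sum to $Q/k$, which forces $\omega=0$.

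It follows that
\[
\min_\omega\rho(u,\omega v)\ge\min\{1,\|t-t'\|\}\ge\|y_u-y_v\| .
\]
So no color class contains a conflict at level $1$. By Lemma~\ref{lem:ext}, $k+1$ experts that are $1$-Lipschitz fit all remaining observations exactly. Hence $\widehat R_{k+1}(1)\le\eta$.

\smallskip\noindent\textbf{Second case.}
Suppose that $N$ experts that are $C$-Lipschitz have empirical risk less than $\beta_0$. Call an observation \emph{fitted} if some expert has error less than $\sigma/8$ on it, and color it by such an expert. Less than a fraction $1/(2|T_\delta|)$ of the observations is not fitted. So for at least half of the vertices $h$, all observations $(h,t)$ are fitted.

Each such $h$ defines a coloring of $T_\delta$ with $N$ colors. Some coloring $\chi$ is therefore shared by a set $U$ of at least $\alpha|H|$ vertices. Lemma~\ref{lem:top} gives $t,t'$ and $\omega\ne0$ with $\|t-t'\|\le\delta$ and $\chi(t)=\chi(\omega t')$. The second case of Lemma~\ref{lem:graph} gives $h,h'$ at distance at most $1$ with $h,\omega h'\in U$.

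The observations $(h,t)$ and $(\omega h',\omega t')$ are thus fitted by the same expert. Their distance is at most $2\delta$, so their outputs differ by less than $2C\delta+\sigma/4=\sigma/2$. But their outputs differ by $\|t_0-t'_\omega\|\ge\sigma-\delta\ge7\sigma/8$. This contradiction shows that $\widehat R_N(C)\ge\beta_0$.
\end{proof}

\end{document}
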